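# Iterated-Logarithm Laws for Multi-Tier Gradient Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A gradient code on $n$ servers that tolerates $s$ stragglers has computation load at least $(s+1)/n$. Sasi, Lalitha, Aggarwal and Rajan lowered the load by launching a second tier of servers after part of the first has finished. We study the limit of this idea, with any number of tiers and an adversarial order of completions. If $n/s\to T+\gamma$, with $T\ge2$ an integer and $0<\gamma<1$, the optimal load is asymptotic to
$$\frac{\ln^{(T-1)}s}{s\,\ln\frac1{1-\gamma}},$$
where $\ln^{(T-1)}$ is the $(T-1)$-fold logarithm. For load $1/N$ with $N>s$, the optimal number of servers is $N+s\log^*s+O(s)$, against $N(s+1)$ for one tier.

The lower bounds hold for every encoding. They are attained, with one vector per server, if a server may choose its coefficients when it finishes. With coefficients fixed at launch, both laws persist (the first up to a constant factor) if each sample's weight may be off by a fixed $\varepsilon\in(0,1)$. For exact recovery with coefficients fixed at launch and $O(n)$ data partitions, the optimal load is $\Theta(s^{2^{1-T}}/s)$. Whether more partitions help in this last case is left open.

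## I. Introduction

Gradient codes [2] let a master recover the gradient over a data set from any $n-s$ of $n$ servers. Each server processes a fraction $(s+1)/n$ of the data, so tasks of size $1/N$ require $N(s+1)$ servers. Sasi et al. [1] observed that this load can be lowered by launching some servers late, with tasks that depend on which early servers have finished. They use two tiers. Apart from one case with a single late server, their codes have load at least $1/2$.

We ask how much can be gained by launching servers after any completion, while still tolerating $s$ servers that never respond.

As an example, take $s=4$ and load $1/10$.

- Launch ten servers on disjoint tasks.
- When four are still running, arrange their data in a $4\times4$ array. Launch eight servers, one for each row and each column.
- When again only four servers are running, $i$ rows and $j$ columns are missing with $i+j\le4$. So at most four cells are unprocessed. These fit in one task, which is given to five more servers.

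This uses 23 servers, where an ordinary gradient code needs 50. The saving comes from overlapping the relaunched tasks. With arrays of higher dimension, each tier shrinks the unprocessed data by a factor exponential in its replication, and the next tier can then afford that much more replication.

Because rows and columns overlap, a server in this example must leave out the cells that have already been reported. We call such codes *informed*. We call a code *static* if its coefficients are fixed at launch, as in the formal definition of [1]. We treat both kinds.

Our main contribution is a lower bound for all launch policies and all encodings, together with informed codes that match it. When the straggler fraction $s/n$ is a constant in the ranges below, the optimal replication $n\cdot(\text{load})$ is as follows.

| $s/n$ | One tier | Informed, or static with fixed weight error $\varepsilon$ | Static and exact, with $O(n)$ partitions |
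|---|---|---|---|
| $(1/3,1/2)$ | $\Theta(n)$ | $\Theta(\log n)$ | $\Theta(n^{1/2})$ |
| $(1/4,1/3)$ | $\Theta(n)$ | $\Theta(\log\log n)$ | $\Theta(n^{1/4})$ |
| $(1/5,1/4)$ | $\Theta(n)$ | $\Theta(\log\log\log n)$ | $\Theta(n^{1/8})$ |

The pattern continues for smaller fractions. In particular, no amount of tiering gives bounded replication at a fixed positive straggler fraction.

**Notation:** We write $[z]=\{1,\dots,z\}$ and $w=s+1$. Let $L_0=s$ and $L_{i+1}=\ln L_i$, so that $L_i=\ln^{(i)}s$. Let $\tau_0=1$ and $\tau_{j+1}=2^{\tau_j}$. Then $\log^*s$ is the least $j$ with $\tau_j\ge s$.

## II. Related Work

Gradient coding and the bound $(s+1)/n$ are due to Tandon et al. [2]. The closest work to ours is [1], whose framework we extend. Expander graphs were used for approximate recovery in [3], and the load needed against random stragglers was studied in [4]. Redundancy is adapted to the observed stragglers in [5], and coding across training rounds is considered in [6]. Choosing coefficients after learning the state of the computation is an idea of Ramamoorthy, Meng and Girimaji [7], who use it with a fixed data assignment.

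Reassignment of unfinished work is also the subject of the Write-All and Do-All problems [8], [9]. There a unit of work is one indivisible task, and $N$ tasks on $P$ asynchronous processors need $\Omega(N+P\log P)$ work [8]. In our setting a task is an arbitrary subset of the data of bounded size, which is what allows $\log^*$ in place of $\log$.

Lemma 2(b) adapts the Write-All adversary, which delays the processors working on the least replicated tasks. Tower-type acceleration is familiar from randomized load balancing [10]. Construction 4 combines standard tools: a random bipartite graph, Hall's theorem and generic coefficients.

## III. Review of Tiered Gradient Codes

We identify the data with $X=[0,1)$, write $\mu$ for length, and write $g_x$ for the gradient of the sample at $x$. All sets are finite unions of half-open intervals, and all functions are step functions on such intervals. As usual, questions of divisibility are ignored (see Remark 1).

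A *task* is a set $S\subseteq X$, and its *load* is $\mu(S)$. A server with task $S$ sends one vector $\sum_xf(x)g_x$, where $f$ vanishes outside $S$. The master wants $\sum_xg_x$.

An $(n_1,n_2,k,c)$ tiered gradient code [1] first launches $n_1\ge k$ servers, with coefficient functions $f_1,\dots,f_{n_1}$. When a set $M$ of $c$ servers has finished, it launches $n_2-n_1$ more, with coefficient functions that depend on $M$. The functions of any $k$ servers that include $M$ must span the constant function $1$.

## IV. Multi-Tier Gradient Code Framework

### A. Multi-Tier Gradient Codes

A server is *running* if it has been launched and has not finished. No bound on service times is assumed, so a slow server cannot be told from a dead one.

**Definition 1.** An $(n,s)$ *multi-tier gradient code* with load $\ell$ is a deterministic rule for the master. At the start and after each completion, the master knows the ordered list of finished servers. It either stops, or launches zero or more servers with tasks of load at most $\ell$ and waits. Launched tasks are not changed or cancelled. For every order of completions:

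1. at most $n$ servers are launched;
2. whenever the master waits, at least $s+1$ servers are running;
3. when the master stops, it can decode from the finished servers.

Requirement 2 says that no $s$ servers can block the master. An $(n_1,n_2,k,c)$ code is the two-tier case, with $n=n_2$ and $s=\min\{n_1-c,\,n_2-k\}$. Unlike [1], we do not require that the first tier could finish the job alone.

We distinguish the following kinds of code.

- In a *static* code, each server's function $f$ is fixed at launch. In an *informed* code, $f$ may also depend on which servers finished earlier. An informed server must receive that list, and must keep its partial gradients separate until it finishes.
- The master outputs a linear combination $\sum_xh(x)g_x$ of the messages. The code is *exact* if $h\equiv1$. It is *$\varepsilon$-accurate* if $|h(x)-1|\le\varepsilon$ for every $x$.
- A code *uses at most $Q$ partitions* if, for every order of completions, $X$ can be divided into at most $Q$ sets such that every launched task is a union of some of them. These sets may have unequal sizes and may depend on the order.

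### B. Covering Condition of Multi-Tier Gradient Codes

**Condition 1.** When the master stops, the tasks of the finished servers cover $X$.

**Lemma 1.** Condition 1 is necessary for exact recovery with any encoding, of any message length, and for $\varepsilon$-accurate recovery with $\varepsilon<1$. Every launch rule that meets requirements 1 and 2 and Condition 1 gives an exact informed code.

*Proof.* The gradients of uncovered data do not affect any received message, which proves necessity. For the converse, let each finishing server send the sum of $g_x$ over the part of its task not covered by earlier finishers. The master adds the messages. ∎

Let $\ell^*(n,s)$ be the infimum of the loads of exact informed $(n,s)$ codes. Let $n^*(N,s)$ be the least $n$ for which such a code has load $1/N$. By Lemma 1, no other encoding does better than these two quantities.

The difference between static and informed codes already matters in [1]. Line 1 of Theorem 1 in its arXiv version states load $2(k-1)/k^2$ for the parameters $(k,k+1,k,1)$ with $k$ even. In the assignment described there, each partition has either one or two first-tier holders. The late server takes the singly held partitions of the unfinished servers. This satisfies Condition 1, so it gives an informed code. Since $2(k-1)/k^2<2/(k+1)$, the next claim shows that no exact static code has this load when $k\ge4$.

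**Claim 1.** For $k\ge3$, every exact static $(k,k+1,k,1)$ code has load $\ell\ge2/(k+1)$.

*Proof.* Suppose $\ell<2/(k+1)$. Let $b_i$ be the late server's function when $M=\{i\}$. At some point $x_i$, at most one of $f_1,\dots,f_k,b_i$ is nonzero. Any server other than $i$ may be the one left out, so exactly $f_i$ is nonzero at $x_i$.

For $j\ne i$ we can write $1=\alpha b_i+\sum_{t\ne j}\alpha_tf_t$. Evaluating at $x_j$ gives $\alpha b_i(x_j)=1$. Since $1$ is in the span of $f_1,\dots,f_k$, it follows that $b_i=\sum_t\beta_tf_t$ for some scalars $\beta_t$. Evaluating at $x_1,\dots,x_k$ shows that $\beta_i=0$ and $\beta_j\ne0$ for all $j\neq i$.

Let $\rho(x)\ge1$ count the $f_i$ that are nonzero at $x$, and let $\sigma(x)$ count the $b_i$ that are nonzero at $x$. If $\rho(x)=1$ then $\sigma(x)=k-1$. If $\rho(x)=2$ then $\sigma(x)\ge2$. In these cases, and also when $\rho(x)\ge3$, we have $(k-1)\rho(x)+2\sigma(x)\ge2k$. Integrating over $X$ gives $(k+1)k\ell\ge2k$, a contradiction. ∎

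## V. Multi-Tier Gradient Coding

**Theorem 1.** Let $s\to\infty$ and $n/s\to T+\gamma$, where $T\ge1$ is an integer and $0<\gamma<1$. Put $\lambda=\ln\frac1{1-\gamma}$.

1. If $T=1$, then $\ell^*(n,s)\to1-\gamma$. Two tiers suffice.
2. If $T\ge2$, then
$$\ell^*(n,s)=(1+o(1))\,\frac{\ln^{(T-1)}s}{\lambda s}.$$
Here $T+1$ tiers suffice.
3. If $T\ge2$ and $\varepsilon\in(0,1)$ is fixed, the optimal load of static $\varepsilon$-accurate codes is $\Theta(\ln^{(T-1)}s/s)$. Here $T$ tiers suffice.
4. If $T\ge2$ and $C\ge1$ is fixed, the optimal load of exact static codes that use at most $Cn$ partitions is $\Theta(s^{2^{1-T}}/s)$. Here $T$ tiers suffice.

**Theorem 2.** Let $N>s\ge2$ be integers, and consider codes with load $1/N$.

1. We have
$$N+(s+1)(\log^*s-8)\le n^*(N,s)\le N+(s+1)(\log^*s+4).$$
2. For $\varepsilon\in(0,1)$, the least number of servers of a static $\varepsilon$-accurate code is $N+s\log^*s+O(s/\varepsilon^2)$.
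3. There is an exact static code with $n\le N+s\log_2\log_2s+O(s)$ servers that uses at most $n$ partitions. For fixed $C\ge1$ and $s\to\infty$, every code that uses at most $Cn$ partitions has $n\ge(1-o(1))\,s\log_2\log_2s$. These bounds agree asymptotically when $N=O(s)$.

Section V-A proves all the lower bounds, using only requirements 1 and 2 and Condition 1. Sections V-B to V-D construct the informed codes, and Section VI constructs the static ones.

Throughout, $R$ is the set of data still to be handled, and $u=\mu(R)/\ell$ is its size in tasks. In this section, $R$ is the set not covered by the finished servers.

### A. Lower Bounds

An adversary chooses which running server finishes next. While $u>0$ the master cannot stop, so at least $w$ servers are running. Hence
$$n\ge K+w\quad\text{if $K$ servers can finish while $u$ stays positive.}\tag{1}$$
The adversary works in phases, each described by the following lemma.

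**Lemma 2.** Suppose $u\ge w/a$ for some $a>0$, and let $0<\theta<1$.

(a) The adversary can let at least $(1-\theta)w-a-2$ more servers finish and end with $u\ge w/a'$, where $a'=a\,\theta^{-a-1}$.

(b) Suppose the code uses at most $Q$ partitions, where $Q\ge w$, and that $1\le a\le\theta w/2$. Then the adversary can let at least $(1-\theta)w$ more servers finish and end with $u\ge w/a'$, where $a'=8Qa^2/(\theta w)$.

*Proof.* Fix $w$ running servers. Only these may finish during the phase, whatever the master launches meanwhile. Let $J(x)$ be the number of them whose task contains $x$. The mean of $J$ on $R$ is at most $w\ell/\mu(R)\le a$.

(a) Put $j=\lceil a\rceil$ and $t=w-\lceil\theta w\rceil-j$, so that $t\ge(1-\theta)w-a-2$. If $t\le0$, do nothing. Otherwise choose $t$ of the $w$ servers uniformly at random. A point $x$ avoids all their tasks with probability $p(J(x))$, where
$$p(i)=\binom{w-i}{t}\Big/\binom wt.$$
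The differences $p(i)-p(i+1)=\binom{w-i-1}{t-1}/\binom wt$ are nonnegative and nonincreasing. So the piecewise linear extension of $p$ is nonincreasing and convex. By Jensen's inequality, the expected fraction of $R$ left uncovered is at least
$$p(j)=\prod_{i=0}^{j-1}\frac{w-t-i}{w-i}\ge\theta^j\ge\theta^{a+1}.$$
Some choice of $t$ servers leaves at least this fraction. Let those servers finish.

(b) The set $R$ is a union of at most $Q$ partitions, and $J$ is constant on each. By Markov's inequality, those with $J\le2a$ have total measure at least $\mu(R)/2$. Put $h=\lfloor\theta w/(2a)\rfloor$, so that $\theta w/(4a)\le h\le Q$.

Take the $h$ largest of these partitions, or all of them if there are fewer. Their union has measure at least $h\mu(R)/(2Q)$, and it meets the tasks of at most $2ah\le\theta w$ of the $w$ servers. Let the others finish. ∎

*Lower bound in Theorem 1, line 1.* Fix $w$ servers of the first tier. Some interval lies in at most $w\ell$ of their tasks and misses the rest. Let the rest finish. By (1), $n\ge(2-\ell)w$, so $\ell\ge1-\gamma-o(1)$. ∎

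*Lower bound in Theorem 1, lines 2 and 3.* Fix $\eta\in(0,1)$ and put $a_0=(1-\eta)L_{T-1}/\lambda$. Suppose that $w\ell\le a_0$ for infinitely many $s$. For these $s$, initially $u=1/\ell\ge w/a_0$.

Choose $\theta_0\in(0,1-\gamma)$ so close to $1-\gamma$ that $b=(1-\eta)\ln(1/\theta_0)/\lambda<1$. Put $\theta=(1-\gamma-\theta_0)/T$. Apply Lemma 2(a) once with $\theta_0$ and then $T-1$ times with $\theta$. Let $a_1,a_2,\dots$ be the successive values of $a'$. The first phase gives
$$a_1=a_0\theta_0^{-a_0-1}=O\big(L_{T-1}L_{T-2}^{\,b}\big)=o(L_{T-2}).$$
If $a_j=o(L_i)$ with $i\ge1$, then $\ln a_{j+1}=o(L_i)$, and so $a_{j+1}=o(L_{i-1})$. Thus $a_j=o(L_{T-1-j})$ for $1\le j\le T-1$. In particular $a_0,\dots,a_{T-1}$ are all $o(s)$. By (1),
$$\frac nw\ge1+(1-\theta_0)+(T-1)(1-\theta)-o(1)=T+\gamma+\theta-o(1).$$
This contradicts $n/s\to T+\gamma$. ∎

*Lower bound in Theorem 2, lines 1 and 2.* First let any $N-w$ servers finish, which leaves $u\ge w$. Put $a_0=4$ and $a_{j+1}=a_j^{a_j+2}$. Let $P$ be the number of indices $j$ with $a_j\le w$.

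For $j=0,\dots,P-1$, apply Lemma 2(a) with $a=a_j$ and $\theta=1/a_j$. Since $a_{j+1}\ge2a_j$, we have $\sum_j1/a_j\le1/2$ and $\sum_{j<P}(a_j+2)\le3w$. So at least $(P-4)w$ servers finish in these phases, and (1) gives $n\ge N+(P-4)w$.

For $a\ge4$ we have $3(a+2)\log_2a\le a^3$, so $a_{j+1}^3\le2^{a_j^3}$. As $a_0^3\le\tau_4$, induction gives $a_j^3\le\tau_{j+4}$. Hence $a_j<s$ for $j\le\log^*s-5$, and $P\ge\log^*s-4$. ∎

*Lower bounds in Theorem 1, line 4, and Theorem 2, line 3.* Put $Q=Cn$, $\kappa=8Q/(\theta w)\ge1$, $a_0=\max\{1,w\ell\}$ and $a_{j+1}=\kappa a_j^2$. Then $a_j\le(\kappa a_0)^{2^j}$. By Lemma 2(b) and (1), for each integer $P\geq1$,
$$(\kappa a_0)^{2^{P-1}}\le\theta w/2\quad\Longrightarrow\quad n\ge w+P(1-\theta)w.\tag{2}$$

For Theorem 1, take $P=T$ and $\theta=(1-\gamma)/(2T)$, so that $\kappa=O(1)$. The conclusion of (2) is false for large $s$, so its hypothesis is false. Hence $w\ell=\Omega(s^{2^{1-T}})$.

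For Theorem 2, we may assume $n\le s\log_2s$. Take $\theta=1/\log_2s$. Then $a_0=1$ and $\kappa=O(\log^2s)$. The hypothesis of (2) therefore holds for some $P=\log_2\log_2s-O(\log\log\log s)$. ∎

### B. Grid Tiers

In all our constructions the tier sizes are fixed in advance, and the first tier has more than $s$ servers. A tier *ends* when exactly $s$ of all the launched servers are still running. The master then launches the next tier, or stops after the last. So requirement 2 holds, and launches occur after fixed numbers of completions, as in [1].

Once $u\le1$, we use a *closing tier* of $s+1$ servers, each with task $R$. At least one of them has finished when this tier ends.

**Construction 1 (grid tier).** Let $m\ge u$ and $d$ be positive integers. Divide $R$ into $m^d$ cells of equal measure, labelled by $[m]^d$. Launch $d$ groups of $m$ servers. Server $b$ of group $i$ takes the cells whose $i$th label is $b$. Its load is $\mu(R)/m\le\ell$.

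When $u\le s/a$ with $1\le a\le s$, and $\theta>0$ is given, our standard choice is
$$m=\lceil s/a\rceil,\qquad d=\lceil(1+\theta)s/m\rceil.\tag{3}$$
This choice satisfies
$$m\le2s/a,\qquad(1+\theta)s\le md\le(1+\theta+2/a)s.\tag{4}$$

**Lemma 3.** If at most $y$ servers of a grid tier are unfinished, the uncovered fraction of $R$ is at most $(y/(md))^d$. With the choice (3), the tier ends with $u\le s/a'$, where $a'=ae^{\theta a/2}$.

*Proof.* Suppose group $i$ has $y_i$ unfinished servers. The fraction not covered by this tier is $\prod_i(y_i/m)$. The first statement follows from the inequality of arithmetic and geometric means.

For the second, take $y=s$. By (4), the fraction is at most $(1+\theta)^{-d}$, and $d\ge(1+\theta)a/2$. Now use $(1+\theta)\ln(1+\theta)\ge\theta$. ∎

### C. Codes with $N+s\log^*s+O(s)$ Servers

*Upper bound in Theorem 2, line 1.* Launch $N$ disjoint tasks. This tier ends with $u=s$. Next use a grid tier with $m=s$ and $d=3$, which ends with $u\le s/27$.

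Put $t_j=\tau_{j+1}$, $a_j=4t_j^2$ and $\theta_j=1/t_j$. Since $a_0=16$, we have $u\le s/a_0$. While $a_j\le s$, use a grid tier with the choice (3) for $(a_j,\theta_j)$. By Lemma 3 it ends with $u\le s/a_{j+1}$, because $a_je^{2t_j}\ge4\cdot2^{2t_j}=a_{j+1}$. Once $a_j>s$, use the closing tier.

At most $\log^*s-1$ indices have $a_j\le s$, and $\sum_j(\theta_j+2/a_j)<1$. By (4), the number of servers is at most
$$N+3s+(\log^*s-1)s+s+(s+1)\le N+(s+1)(\log^*s+4).\qquad∎$$

### D. Codes for a Fixed Ratio $n/s$

*Upper bound in Theorem 1, line 1.* Fix $\ell\in(1-\gamma,1)$. Put $\theta=(\ell-1+\gamma)/2$, $n_1=\lceil(1+\theta)s\rceil$ and $j=\lfloor\ell s\rfloor$. Divide $X$ into equal cells indexed by the $j$-subsets of $[n_1]$, and give each cell to the servers in its subset. The load is $j/n_1\le\ell$.

When this tier ends, $\mu(R)=\binom sj/\binom{n_1}j\le(1+\theta)^{-j}$, which is at most $\ell$ for large $s$. Launch $s+1-j$ servers with task $R$. Every point of $R$ now has $s+1$ holders, so it is covered when the second tier ends. The number of servers is at most $(1+\gamma-\theta)s+3\le n$. ∎

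For line 2, the spare $\gamma s$ servers must be put to use. We spend them on a short second tier with very high replication. The adversary must then either release some of these servers or release more of the first tier.

*Upper bound in Theorem 1, line 2.* Fix $\eta>0$. Choose $\theta\in(0,\gamma/(T+1))$ and put $\beta=\gamma-T\theta>\theta$. Take $\theta$ small enough that
$$(1+2\eta)\ln\frac1{1-\beta+\theta}\ge(1+\eta)\lambda.\tag{5}$$
Put $a_0=(1+2\eta)L_{T-1}/\lambda$, $m_1=\lfloor s/a_0\rfloor$ and $\ell=1/m_1=(1+o(1))a_0/s$. Assume that $s$ is large.

The first tier is a grid on $X$ with $m=m_1$ and $d=d_1=\lceil(1+\theta)s/m_1\rceil\ge a_0$. It ends with $\mu(R)\le(1+\theta)^{-a_0}$.

The second tier is a grid on $R$ with
$$m_2=\lceil m_1(1+\theta)^{-a_0}\rceil,\qquad d_2=\lceil\beta s/m_2\rceil.$$
Since $m_2=o(m_1)$, we have $d_2/a_0\to\infty$.

When the second tier ends, the two tiers together have $s$ unfinished servers. So either the first has at most $(1-\beta+\theta)s$, or the second has at most $(\beta-\theta)s$. By Lemma 3 and (5),
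$$\mu(R)\le\max\big\{(1-\beta+\theta)^{a_0},\,(1-\theta/\beta)^{d_2}\big\}\le e^{-(1+\eta)L_{T-1}}=L_{T-2}^{-1-\eta}.$$
Hence $u\le s/L_{T-2}^{1+\eta}$.

Suppose $u\le s/L_i^{1+\eta}$ with $i\ge1$. Use a grid tier with the choice (3) for $a=L_i^{1+\eta}$ and $\theta$. By Lemma 3 it ends with $u\le s/L_{i-1}^{1+\eta}$, because $\theta L_i^{1+\eta}/2\ge(1+\eta)L_i$. After $T-2$ such tiers we have $u\le1$, and we use the closing tier.

The number of servers, divided by $s$, is at most
$$(1+\theta)+\beta+(T-2)(1+\theta)+1+o(1)=T+\gamma-\theta+o(1).$$
So at most $n$ servers are used. Since $\eta$ is arbitrary, this proves line 2. ∎

**Remark 1.** The grids have many cells, but polynomially many samples suffice. For $n\ge2$, a code has at most $3\,n!$ histories, and hence fewer than $n^{2n}$ possible tasks. Place $D$ samples independently and uniformly in $X$. By Hoeffding's inequality and a union bound, some placement puts at most a fraction $\ell+\sqrt{n\ln n/D}$ of the samples in every task. Decoding is a pointwise condition, so it is unaffected. Since $\ell\ge1/n$, taking $D\ge n^4$ increases the load by a factor of at most $1+o(1)$.

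## VI. Multi-Tier Gradient Codes with Static Coefficients

The master now keeps a running sum $\sum_x(1-r(x))g_x$, where $r$ is the *residual*. Initially $r\equiv1$ and $R=X$. When a tier ends, the master adds a linear combination of that tier's messages to the sum and updates $r$ and $R$. It ignores any later messages from that tier.

Outside $R$ we maintain $r=0$ for exact codes and $|r|\le\varepsilon$ for $\varepsilon$-accurate codes. Each server of the closing tier sends $\sum_{x\in R}r(x)g_x$, and adding one such message completes the decoding.

**Construction 2 (opening tiers).** Let $N>s$ and $A$ be positive integers. Launch $N$ disjoint tasks of load $1/N$, with all coefficients equal to $1$. When this tier ends, launch $A$ copies of each of the $s$ unfinished tasks.

When the second tier ends, at most $s/A$ of these tasks have no finished copy. The master adds one message for each of the other tasks. So $N+As$ servers leave $u\le s/A$, with $r$ equal to the indicator function of $R$.

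### A. Static $\varepsilon$-Accurate Codes

**Construction 3.** Use a grid tier with the choice (3). A server with task $S$ sends $\sum_{x\in S}r(x)g_x$. When the tier ends, let $p$ be the number of its finished servers divided by $m$. The master adds $1/p$ times the sum of their messages.

**Lemma 4.** Suppose $u\le s/a$ with $1\le a\le s$, that $0<\theta\le1$, and that $|r|\le B$ with $B\ge1$. Then Construction 3 ends with $|r|\le B/\theta$ and $u\le s/a'$, where
$$a'=\frac a2\exp\Big(\frac{\varepsilon^2\theta a}{6B^2}\Big).$$

*Proof.* Let $Y(x)$ be the number of finished servers of the tier that hold $x$. The new residual is $r\,(1-Y/p)$. By (4), $p\ge(md-s)/m\ge\theta a/2$ and
$$0\le\frac Yp\le\frac{md}{md-s}\le1+\frac1\theta.$$
So the new residual is bounded by $B/\theta$.

Replace $R$ by $\{x\in R:|1-Y(x)/p|>\varepsilon/B\}$. Outside this set the new residual is at most $\varepsilon$ in absolute value. For $x$ uniform in the old $R$, the variable $Y(x)$ is a sum of $d$ independent indicators with total mean $p$. Chernoff's bound states that $\Pr(|Y-p|>\delta p)\le2e^{-\delta^2p/3}$ for $0<\delta\le1$. Taking $\delta=\varepsilon/B$ gives the bound on $u$. ∎

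*Upper bound in Theorem 1, line 3.* Put $\theta=\gamma/(2T)$, $\kappa=\varepsilon^2\theta^{2T+1}/6$, $a_j=(2/\kappa)L_{T-1-j}$ and $\ell=a_0/s$. Apply Construction 3 with $(a_j,\theta)$ for $j=0,\dots,T-2$.

The residual stays bounded by $\theta^{-T}$. So for large $s$, Lemma 4 gives
$$a'\ge e^{\kappa a_j}=L_{T-2-j}^2\ge a_{j+1}.$$
As $a_{T-1}\ge s$, the closing tier can follow. By (4), the number of servers is at most $(T+\gamma/2+o(1))s\le n$. ∎

*Upper bound in Theorem 2, line 2.* Put $t_j=\tau_{j+2}\ge4$, $\theta_j=1/t_j$ and $a_j=24t_j^4/\varepsilon^2$. Start with Construction 2 for $A=\lceil a_0\rceil$. While $a_j\le s$, apply Construction 3 with $(a_j,\theta_j)$.

Before step $j$ we have $u\le s/a_j$ and $|r|\le t_j$. Indeed, this holds for $j=0$, and Lemma 4 with $B=t_j$ gives
$$B/\theta_j=t_j^2\le t_{j+1},\qquad a'=(a_j/2)\,e^{4t_j}\ge a_{j+1}.$$
There are at most $\log^*s$ steps, and $\sum_j(\theta_j+2/a_j)<1$. With the closing tier, at most $N+As+s\log^*s+2s+1$ servers are used. ∎

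### B. Static Exact Codes

For exact recovery we divide $R$ into fewer blocks than there will be finished servers, so that the master can solve for the weights.

**Construction 4.** Suppose $u\le s/a$, where $0<\theta\le1$ and $8/\theta\le a\le s$. Take $m$ and $d$ from (3), so that $m\le\theta s/4$. Let $q$ be the largest multiple of $m$ that is at most $\theta s/2$. Then $q\ge\theta s/4$.

Cut $R$ from left to right into $q$ blocks of equal measure. Launch $d$ groups of $m$ servers. Within each group, distribute the blocks so that every server receives $q/m$ of them. The load is $\mu(R)/m\le\ell$. Server $v$ sends
$$\sum_bc_{v,b}\sum_{x\in b}r(x)g_x,$$
where $b$ runs over its blocks.

**Lemma 5.** The distribution of blocks and the coefficients $c_{v,b}$ can be fixed at launch so that Construction 4 always ends with $u\le s/a'$, where $a'=\theta^2a^2/48$.

*Proof.* Put $h=\lceil6m/\theta\rceil$. Distribute the blocks uniformly at random, independently in each group. Fix $h$ blocks and a set $V$ of at least $\theta s/2$ servers, with $v_i$ of them in group $i$. The probability that no server in $V$ holds any of the $h$ blocks is at most
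$$\prod_i(1-v_i/m)^h\le e^{-h|V|/m}\le e^{-3s}.$$
There are at most $2^{q+md}\le2^{3s}$ such pairs. Hence for some distribution, every set of $h$ blocks is missed by fewer than $\theta s/2$ servers. Fix that distribution.

Let $F$ be the set of finished servers of the tier when it ends. Then $|F|\ge md-s\ge\theta s$. So any set of at least $h$ blocks has more than $\theta s/2\ge q$ holders in $F$. It follows that every set $Z$ of blocks has at least $|Z|-(h-1)$ holders in $F$. By the deficiency form of Hall's theorem, all but at most $h-1$ blocks can be matched to distinct holders in $F$.

Fix one such matching for each possible $F$. Regard the $c_{v,b}$ as indeterminates, with $c_{v,b}=0$ when $v$ does not hold $b$. The square submatrix on the matched servers and blocks has a determinant that is a nonzero polynomial. There are finitely many $F$, so we can choose real values that make all these determinants nonzero.

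The master can now combine the messages of the matched servers so that every matched block has coefficient $1$. The new residual vanishes outside the unmatched blocks, which form the new $R$. Their fraction of the old $R$ is at most
$$\frac{h-1}q\le\frac{24m}{\theta^2s}\le\frac{48}{\theta^2a}.\qquad∎$$

*Upper bound in Theorem 1, line 4.* Put $\theta=\gamma/(2T)$, $\kappa=\theta^2/48$, $a_j=s^{2^{j+1-T}}/\kappa$ and $\ell=a_0/s$. Then $a_{j+1}=\kappa a_j^2$. For large $s$, Lemma 5 applies for $j=0,\dots,T-2$. As $a_{T-1}\ge s$, the closing tier can follow. At most $(T+\gamma/2+o(1))s\le n$ servers are used. ∎

*Upper bound in Theorem 2, line 3.* Put $\theta_j=2^{-j}$ and $a_j=2^{2^j+2j+8}$. Then $a_j\ge8/\theta_j$ and $\theta_j^2a_j^2/48\ge a_{j+1}$. Start with Construction 2 for $A=a_0=512$. Apply Construction 4 with $(a_j,\theta_j)$ while $a_j\le s$, and then use the closing tier.

There are at most $\log_2\log_2s+1$ steps, and $\sum_j(\theta_j+2/a_j)<3$. By (4), at most $N+s\log_2\log_2s+O(s)$ servers are used. ∎

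In both codes, each tier adds fewer cut points to $[0,1)$ than it has servers. So both use at most $n$ partitions. This completes the proofs of Theorems 1 and 2.

## VII. Numerical Evaluations

The informed codes already give large savings at moderate parameters. Each code below has $N>s$ disjoint tasks, two grid tiers and a closing tier. The bounds on $u$ come from $u\le m(s/(md))^d$, which follows from Lemma 3, and hold for every order of completions.

| $s$ | Grid tiers $(m,d)$ | Bounds on $u$ after each | Servers |
|---|---|---|---|
| $10^2$ | $(100,2)$, $(25,7)$ | $25$, $0.50$ | $N+476$ |
| $10^4$ | $(10^4,3)$, $(371,33)$ | $371$, $0.47$ | $N+52{,}244$ |
| $10^6$ | $(10^6,3)$, $(37038,37)$ | $37038$, $0.33$ | $N+5{,}370{,}407$ |

For load $1/1000$ and $100$ stragglers, this is $1{,}476$ servers, where one tier needs $101{,}000$. The constants in our static constructions are much larger and have not been optimized. These figures count servers only. Each tier also adds a wait, whose cost depends on the service times.

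## VIII. Conclusions

With informed coefficients, tolerating $s$ stragglers at load $1/N$, for $N>s$, costs $s\log^*s+O(s)$ extra servers, and no encoding does better. At a fixed non-integer ratio $n/s>2$, each further $s$ servers add one more logarithm to the optimal replication, and we have found the leading constant. Static codes obey the same laws, up to constants, at any fixed weight error.

For exact static codes our bounds are tight only when the number of partitions is $O(n)$ and, in Theorem 2, $N=O(s)$. Without these restrictions, the number of extra servers lies between $s\log^*s-O(s)$ and $s\log_2\log_2s+O(s)$. We have not closed this gap, nor determined the optimal load when $n/s$ tends to an integer.

## References

[1] S. Sasi, V. Lalitha, V. Aggarwal and B. Sundar Rajan, "Straggler mitigation with tiered gradient codes," arXiv:1909.02516, 2019.

[2] R. Tandon, Q. Lei, A. G. Dimakis and N. Karampatziakis, "Gradient coding: Avoiding stragglers in distributed learning," *ICML*, 2017.

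[3] N. Raviv, I. Tamo, R. Tandon and A. G. Dimakis, "Gradient coding from cyclic MDS codes and expander graphs," *ICML*, 2018.

[4] S. Wang, J. Liu and N. Shroff, "Fundamental limits of approximate gradient coding," arXiv:1901.08166, 2019.

[5] L. Maßny, C. Hofmeister, M. Egger, R. Bitar and A. Wachter-Zeh, "Nested gradient codes for straggler mitigation in distributed machine learning," arXiv:2212.08580, 2022.

[6] M. N. Krishnan, M. Ebrahimi and A. Khisti, "Sequential gradient coding for straggler mitigation," *ICLR*, 2023.

[7] A. Ramamoorthy, R. Meng and V. S. Girimaji, "Leveraging partial stragglers within gradient coding," arXiv:2405.19509, 2024.

[8] J. F. Buss, P. C. Kanellakis, P. L. Ragde and A. A. Shvartsman, "Parallel algorithms with processor failures and delays," *Journal of Algorithms*, vol. 20, 1996.

[9] O. Fischer and R. Gelles, "The task completion problem and its application to crash-resilient computation," arXiv:2605.17961, 2026.

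[10] C. Lenzen and R. Wattenhofer, "Tight bounds for parallel randomized load balancing," *STOC*, 2011.
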